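# Reduced Error Pruning of branching programs stays hard under node splitting, unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branching program can be pruned at least as accurately as its best ordinary pruning if it is first unfolded into a tree along the $m$ pruning examples. We show that, unless NP = RP, no efficient method can make do with a much smaller unfolding. For every $\theta<1$ there is a $\rho>1$ such that no polynomial-time algorithm comes within a factor $\rho$ of the best pruning, even if it may split nodes and return $m^\theta$ of them. On the same instances, $m^{1+\delta}$ nodes suffice for factor 1, with $\delta>0$ as small as we like. Every constant factor $\rho$ remains hard with $m^{\Omega(1/\rho)}$ nodes. Under stronger hypotheses, we obtain larger gaps for smaller outputs. All results hold for $\mu$-branching programs.

*Keywords:* Branching program; Reduced Error Pruning; Node splitting; Inapproximability; Agnostic learning

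## 1. Introduction and definitions

A *branching program* (BP) over $n$ Boolean variables is a rooted acyclic graph. Each internal node tests a variable and has one outgoing arc for each of its values, and each leaf carries a class, 0 (negative) or 1 (positive). The *size* $|P|$ of a BP $P$ is its number of internal nodes. In a *$\mu$-BP*, no two nodes test the same variable. Given a weighted sample of $m$ examples, the *error* $\varepsilon(P)$ is the total weight of those that $P$ misclassifies. A *pruning* turns some internal nodes into leaves, and $P^*$ denotes a pruning of least error. We write $\log$ for the logarithm to base 2.

Reduced Error Pruning asks for $P^*$. It is easy for decision trees [19], and the boosting algorithm of Mansour and McAllester [14] gives a reason to want it for BPs. Elomaa and Kääriäinen [10] showed that it is APX-hard for BPs. Nock, Elomaa and Kääriäinen [17] excluded the ratio $\log^{1-\delta}n$, even for $\mu$-BPs, unless NP has algorithms of running time $N^{O(\log\log N)}$.

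The difficulty comes from nodes shared by several paths, which suggests a remedy: make several copies of a shared node, and prune the copies separately. This defeats the reduction of [17]. If every element of the Set Cover instance lies in at least two sets, the two classes there can be separated by counting to two, and two copies of each node give error zero. We ask how much copying the hardness of pruning can survive.

Call $P'$ a *split pruning* of $P$ if there is a map $\varphi$ from the internal nodes of $P'$ to those of $P$ that preserves the root, the tested variables, and the labeled arcs between internal nodes. The leaves of $P'$ may carry any classes. Every pruning is a split pruning. The relaxed problem is as follows.

- *Name*: *Minimal Branching Program Split Pruning* (MBPSP);
- *Instance*: a BP $P$, a weighted sample of $m$ examples, and a budget $S\ge |P|$;
- *Feasible solutions*: split prunings $P'$ of $P$ with $|P'|\le S$;
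- *Cost function*: $\varepsilon(P')$.

An algorithm has *ratio $\rho$ with size $S$* if it returns a feasible $P'$ with $\varepsilon(P')\le\rho\,\varepsilon(P^*)$, with probability at least $2/3$ if it is randomized. It thus competes only with the best *ordinary* pruning.

For a $\mu$-BP, ratio 1 with size $mn$ is easy. Form the tree of the paths taken by the examples, and label its leaves by weighted majority. No pruning does better, since a pruning gives one class to all examples with the same path. We prove three lower bounds below this budget.

1. Unless NP = RP, for every $\theta<1$, some constant ratio $\rho>1$ is impossible with size $m^\theta$. The exponent is optimal, because $n$ is an arbitrarily small power of $m$ in our instances. Moreover, every constant ratio $\rho$ is impossible with size $m^{\Omega(1/\rho)}$ (Theorem 1).
2. Unless NP has subexponential algorithms, ratio $n^c$ is impossible with size $2^{n^c}$, for some $c>0$. The samples here are exponential in a power of $n$ (Theorem 6).
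3. Under the randomized Exponential Time Hypothesis, an algorithm that may enlarge $P$ by a factor $s=n^{1/(\log\log n)^{O(1)}}$ cannot reach error $1/2-1/s$, even when $\varepsilon(P^*)\le1/s$ (Theorem 7).

We know of no earlier lower bound for pruning with splitting. Ratios far above $\log n$ are known for covering problems related to ordinary pruning [7,8], but these results do not allow a more expressive output. The closest work concerns small consistent automata. Pitt and Warmuth [18] excluded every polynomial of the optimal size, and Chalermsook, Laekhanukit and Nanongkai [4] excluded a factor almost linear in the sample size. There the algorithm competes with an arbitrary small automaton. Here it competes with the prunings of a given program, and in our instances with a mere disjunction.

Competing with disjunctions is NP-hard when the output is a halfspace [11]. It is hard for arbitrary outputs under an assumption on random formulas [5]. Our main proof gives NP-hardness, under randomized reductions, when the output is an automaton (Corollary 5).

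The proofs treat a split pruning as a streaming algorithm with little memory. We borrow the chain of [17], the covering gadget of Lund and Yannakakis [13], cut-and-paste arguments for streams [1,3], and the use of Hellinger distance from [2]. Rare symbols hidden in a random stream also appear in the needle problem [12]. The main additional step is Lemma 3, which controls the effect of one foreign symbol even when the program has already learned something about the rest of the stream.

## 2. A hard gap up to the size of the sample

All our programs are *chains*, as in [17] but with the classes exchanged. Link $i$ of a chain has a *spine node* testing $x_{i,1}$ and a *side node* testing $x_{i,2}$. The 1-arc of the spine node enters the side node. The 0-arc of the spine node and the 1-arc of the side node enter the next spine node, or a leaf of class 0 after the last link. The remaining arc enters a leaf. A chain is a $\mu$-BP of size $n$.

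Our observations always have $x_{i,1}=x_{i,2}$, and we say that link $i$ is *lit* if both are 1. To *select* some links is to replace their side nodes by leaves of class 1. The resulting pruning outputs 1 exactly when a selected link is lit. Relabeling its new leaves by majority could only lower its error.

A BP is *ordered* if each of its paths tests a subsequence of $x_{1,1},x_{1,2},x_{2,1},\dots$. Every split pruning of a chain is ordered. We may assume that an ordered BP has only two leaves.

We reduce from the following problem.

- *Name*: LABEL-COVER;
- *Instance*: a bipartite graph, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,u')$;
- *Feasible solutions*: labelings $\ell$ of the vertices by $\Sigma$;
- *Value*: the fraction of edges with $\pi_e(\ell(u))=\ell(u')$.

Dinur and Steurer [9] proved that, for every constant $a$, it is NP-hard to distinguish instances of size $N$ with optimal value 1 from those with optimal value at most $(\log N)^{-a}$. Here $N$ bounds both the number of vertices and $|\Sigma|$. We take $a=3$, and speak of *yes-instances* and *no-instances*.

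**Theorem 1.** *There is an absolute constant $c$ with the following property. Fix $\rho>1$, and let*
$$\theta=\Bigl(1+\frac{c}{\log(\rho/(\rho-1))}\Bigr)^{-1}.$$
*Unless* NP = RP, *no randomized polynomial-time algorithm for* MBPSP *has ratio $\rho$ with size $m^\theta$. This holds for $\mu$-BPs, equally weighted examples, and $n\le m^\delta$, for any fixed $\delta>0$.*

Note that $\theta\to1$ as $\rho\to1$, and that $\theta\ge1/(1+c\rho)$ for every $\rho$.

**Proof.** Take a LABEL-COVER instance with $N$ large. By adding labels that satisfy no edge, we may assume that $\sigma=|\Sigma|$ equals $N$. Let $\lambda>0$, $\eta\in(0,1/4]$ and an integer $A\ge6$ be constants, to be fixed at the end. Put
$$W=N^A,\qquad \Lambda=\lfloor\lambda\sigma\rfloor,\qquad T=16\sigma^2\lceil\log W\rceil .$$

A *symbol* is a pair (vertex, label), and $V$ is the set of symbols. The distribution $\omega$ on $V$ picks a random edge, a random endpoint of it, and a uniform label. The chain $P$ consists of $T$ consecutive *blocks*, each with one link per symbol. Thus $n=2T|V|\le N^5$. Writing a word $x\in V^\Lambda$ in a block means lighting the links of its entries.

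A *background* $Z=(z_i^0,z_i^1)_{i\le\Lambda}$ consists of $2\Lambda$ independent symbols drawn from $\omega$. A *$Z$-word* is $(z_1^{b_1},\dots,z_\Lambda^{b_\Lambda})$, where the $b_i$ are independent uniform bits. We generate the two classes as follows.

- *Negative examples.* Draw $Z$, and write independent $Z$-words in the $T$ blocks.
- *Positive examples.* Draw $Z$ and $T$ words in the same way. Draw an edge $e=(u,u')$ and a uniform function $h:\Sigma\to\{0,1\}$, and let
$$C=\{(u,a):h(\pi_e(a))=1\}\cup\{(u',a):h(a)=0\}.$$
For each $v\in C$, independently choose a uniform block $j(v)$ and a uniform position in its word. Erase the chosen entries, write what remains of the words, and light each $v\in C$ in block $j(v)$.

We denote the two distributions by $\Pr_-$ and $\Pr_+$.

**Lemma 2.** *For a yes-instance, some pruning is correct on every positive example, and is correct on a negative example with probability at least $\tau=16^{-\lambda}$.*

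**Proof.** Let $\ell$ satisfy every edge. Select the symbols $(u,\ell(u))$ in all blocks. The set $C$ contains $(u,\ell(u))$ if $h(\ell(u'))=1$, and contains $(u',\ell(u'))$ otherwise. The selected symbols have $\omega$-measure $1/\sigma$, so $Z$ avoids them with probability $(1-1/\sigma)^{2\Lambda}\ge16^{-\lambda}$. □

For no-instances we use the squared Hellinger distance
$$d(F,G)=\tfrac12\sum_q\bigl(\sqrt{F(q)}-\sqrt{G(q)}\bigr)^2 .$$
It lies in $[0,1]$ and is jointly convex. Moreover, if $b$ is a uniform bit and $Y$ has law $G_b$ given $b$, then the mutual information, in bits, satisfies $I(b;Y)\ge d(G_0,G_1)$ [2].

**Lemma 3.** *Let $f$ be a function on $V^\Lambda$ with at most $W$ values. Given $Z$, let $F$ be the law of $f$ on a $Z$-word. Let $F^v$ be its law on a $Z$-word in which a uniformly chosen entry is replaced by $v$. With probability at least $1-W^{-3}$ over $Z$,*
$$\Delta(Z):=\mathbb E_{v\sim\omega}\,d(F,F^v)\le\frac{8\log W}{\Lambda}.$$

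**Proof.** Draw $Z$ and a $Z$-word $x$, and let $y_i=z_i^{1-b_i}$ be the symbol that was not chosen in position $i$. The entries of $x$ and $y$ are independent with law $\omega$. Let $G_i(v)$ be the law of
$$f(x_1,\dots,x_{i-1},v,\xi_{i+1},\dots,\xi_\Lambda),$$
where $x$ and $y$ are held fixed and each $\xi_l$ is chosen from $x_l,y_l$ by a fresh coin. Define
$$D_i=d\bigl(G_i(x_i),G_i(y_i)\bigr),\qquad M_i=\mathbb E_{v\sim\omega}\,d\bigl(G_i(x_i),G_i(v)\bigr).$$

The map $G_i$ depends only on $x$ and $y_{i+1},\dots,y_\Lambda$. Given these, $D_i$ has mean $M_i$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the conditional mean of $e^{M_i/2-D_i}$ is at most 1. Integrating out $y_1$, then $y_2$, and so on, as is usual in decoupling arguments [6], gives
$$\mathbb E\exp\Bigl(\tfrac12\sum_iM_i-\sum_iD_i\Bigr)\le1. \tag{1}$$

Now fix $Z$, so that only the bits $b_i$ are random. Given $b_1,\dots,b_{i-1}$, the laws of $f(x)$ for $b_i=0$ and $b_i=1$ are $G_i(z_i^0)$ and $G_i(z_i^1)$. The chain rule for information therefore gives
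$$\mathbb E\Bigl[\sum_iD_i\Bigm|Z\Bigr]\le\sum_i I\bigl(b_i;f(x)\mid b_1,\dots,b_{i-1}\bigr)\le\log W .$$
For each $i$, the average of $G_i(x_i)$ over the bits is $F$. The average of $G_i(v)$ over the bits and over $i$ is $F^v$. By convexity,
$$\mathbb E\Bigl[\sum_iM_i\Bigm|Z\Bigr]\ge\Lambda\,\Delta(Z).$$

Applying Jensen's inequality to (1), conditionally on $Z$, we obtain $\mathbb E_Z\exp(\Lambda\Delta(Z)/2-\log W)\le1$. By Markov's inequality, $\Lambda\Delta(Z)/2\le\log W+3\ln W\le 4\log W$, except with probability $W^{-3}$. □

This failure probability is small enough for a union bound over all nodes of a program. It will therefore not matter that the node reached so far is correlated with $Z$. Put
$$K=4+\frac{256\log W}{\lambda},\qquad \kappa=\tfrac14\,2^{-2K}=2^{-10}\,W^{-512/\lambda}.$$

**Lemma 4.** *For a no-instance, every ordered BP $H$ with at most $W$ nodes, leaves included, satisfies*
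$$\Pr\nolimits_+[H=0]\ \ge\ \kappa\,\bigl(\Pr\nolimits_-[H=0]-2/W\bigr).$$

**Proof.** On the path of an observation, let $q_j$ be the first node that is a leaf or tests a variable beyond block $j$. We call $(q_0,\dots,q_T)$ the *run*. It determines the output. For each $j$ and each possible $q_{j-1}$, the node $q_j$ is a function of the word in block $j$. There are at most $TW\le W^2$ such functions. Hence, except with probability $1/W$, the background $Z$ satisfies Lemma 3 for all of them. Fix such a $Z$.

Given a run, let $F_j$ and $F_j^v$ be the laws of Lemma 3 for the function used in block $j$. Let $d_v$ be the average over $j$ of $d(F_j,F_j^v)$. Then
$$\mathbb E_{v\sim\omega}\,d_v\le 8(\log W)/\Lambda. \tag{2}$$

*Step 1: likelihood ratios.* For the run of a negative example, put
$$r_{j,v}=\min\bigl\{4,\ F_j^v(q_j)/F_j(q_j)\bigr\}.$$
If $F_j^v(q)>4F_j(q)$, then $F_j^v(q)\le4\bigl(\sqrt{F_j^v(q)}-\sqrt{F_j(q)}\bigr)^2$. Consequently,
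$$\mathbb E[r_{j,v}\mid q_0,\dots,q_{j-1}]=\sum_q\min\{4F_j(q),F_j^v(q)\}\ge1-8\,d(F_j,F_j^v).$$
By the Azuma–Hoeffding inequality, for each $v$, the bound
$$\frac1T\sum_jr_{j,v}\ge1-8d_v-\frac1\sigma \tag{3}$$
fails with probability at most $e^{-T/(8\sigma^2)}\le W^{-2}$.

Call a pair ($Z$, run) *typical* if $Z$ is as above and (3) holds for all $v$. Since $|V|\le W$, a negative example gives a typical pair with probability at least $1-2/W$. It suffices to show that each typical pair is at least $\kappa$ times as likely under $\Pr_+$ as under $\Pr_-$.

*Step 2: inserting a given set.* Fix a typical pair and the set $C$. If the blocks $j(v)$, $v\in C$, are distinct, the ratio of the two probabilities, given these blocks, is at least $\prod_{v\in C}r_{j(v),v}$. Average over the $j(v)$ one at a time, discarding the choices that repeat a block. Since $|C|\le2\sigma$, the discarded choices lower each average by at most $8\sigma/T\le1/\sigma$. By (3), the ratio given $C$ is at least
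$$\prod_{v\in C}(1-a_v),\qquad\text{where } a_v=\min\{1,\ 8d_v+2/\sigma\}.$$
Let $X\subseteq V$ contain each $v$ independently with probability $a_v$. The last product is $\Pr[X\cap C=\emptyset]$. It remains to bound this probability when $C$ is also random.

*Step 3: using the no-instance.* Let $X_u$ be the set of labels that $X$ gives to $u$. By (2) and $\Lambda\ge\lambda\sigma/2$, a random edge $e=(u,u')$ satisfies
$$\mathbb E\bigl(|X_u|+|X_{u'}|\bigr)=2\sigma\,\mathbb E_{v\sim\omega}\,a_v\le K .$$
So with probability at least $1/2$, the edge is *light*, meaning that $|X_u|+|X_{u'}|\le2K$.

Label each vertex $u$ by a random member of $X_u$, when there is one. This satisfies each light edge for which $\pi_e(X_u)$ meets $X_{u'}$ with probability at least $K^{-2}$. Such edges therefore form a fraction at most $K^2(\log N)^{-3}\le1/4$, as $K=O(\log N)$.

Thus, with probability at least $1/4$, the edge is light and $\pi_e(X_u)\cap X_{u'}=\emptyset$. In that case, with probability at least $2^{-2K}$, the function $h$ is 0 on $\pi_e(X_u)$ and 1 on $X_{u'}$, and then $X\cap C=\emptyset$. The ratio is at least $\kappa$, which proves Lemma 4. □

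Let $\mathcal D$ produce a negative example with probability $p=\kappa\eta/4$, and a positive one otherwise. We claim the following gap.

- For a yes-instance, some pruning has error at most $p(1-\tau)$ on $\mathcal D$.
- For a no-instance, every ordered $H$ with at most $W$ nodes has error at least $p(1-\eta)$ on $\mathcal D$.

The first statement is Lemma 2. The second is clear if $\Pr_-[H=0]\le\eta$. Otherwise, Lemma 4 gives error at least $(1-p)\kappa(\eta-2/W)\ge p$.

Draw
$$m=\bigl\lceil 12\,W\log W/(\eta^2p)\bigr\rceil=O\bigl(W^{1+512/\lambda}\log W\bigr)$$
examples from $\mathcal D$, and give them equal weights. There are at most $W^{3W}$ programs with at most $W$ nodes. By Chernoff's bound, for a fixed program, either of the two error bounds is violated on the sample by more than $\eta p$ with probability at most $e^{-\eta^2pm/3}$. So with probability $1-o(1)$, we have $\varepsilon(P^*)\le p(1-\tau+\eta)$ in the first case, and $\varepsilon(H)\ge p(1-2\eta)$ for all such $H$ in the second.

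Finally, choose
$$\lambda=\tfrac18\log\frac{\rho}{\rho-1},\qquad \eta=\frac{\tau}{8\rho},\qquad A\ge\frac5{\min\{\delta,\theta\}},\qquad c=5000 .$$
Then $\tau^2=1-1/\rho$, so $\rho(1-\tau)=1/(1+\tau)\le1-\tau/2$. Hence
$$\rho\,(1-\tau+\eta)\le1-3\tau/8<1-2\eta .$$
Also, $1/\theta>1+512/\lambda$, so $m^\theta=o(W)$. Since $m\ge W$, we have $n\le m^{\min\{\delta,\theta\}}$.

An algorithm of ratio $\rho$ with size $m^\theta$ thus finds a feasible solution of error below $p(1-2\eta)$ for yes-instances, while none exists for no-instances. This puts NP in BPP, and hence gives NP = RP. Theorem 1 follows. □

The proof applies to all ordered BPs, so Theorem 1 also holds if the algorithm may bypass tests or merge nodes, provided it keeps the order of the variables. The proof also has a consequence for learning that needs no explicit size budget.

**Corollary 5.** *Unless* NP = RP, *there is no algorithm that, given random examples from an arbitrary distribution, runs in time polynomial in $n$ and $1/\zeta$, and returns with probability $2/3$ an ordered BP whose error exceeds that of the best disjunction by at most $\zeta$. The same holds if the output is a deterministic finite automaton.*

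**Proof.** An automaton unrolls into an ordered BP, so consider a learner for the first task with running time $(n/\zeta)^k$, where $k\ge1$ is an integer. Run it on $\mathcal D$ with $\lambda=2048k$, $A=10k$, $\eta=\tau/4$ and $\zeta=p\tau/2$. Its output has $O(W^{3/4})$ nodes. The pruning of Lemma 2 computes a disjunction. So for yes-instances the output has error at most $p(1-\tau/2)$ with probability $2/3$, and for no-instances its error is at least $p(1-\tau/4)$. Polynomially many fresh examples tell these cases apart. □

## 3. Wider gaps for smaller programs

### 3.1. A polynomial ratio

If the sample may be superpolynomial in $n$, we can include every observation that a cut-and-paste argument might produce. This gives a deterministic reduction and a ratio polynomial in $n$, though only polylogarithmic in $m$.

We use the following theorem of Moshkovitz and Raz [16]. For every $\gamma=\gamma(N)>0$, 3SAT instances of size $N$ reduce to LABEL-COVER with optimal value 1 or at most $\gamma$. The graph has size $\mathrm{poly}(N,1/\gamma)$, the labels have $\mathrm{poly}(1/\gamma)$ bits, and the time is polynomial in the sizes of the graph and the alphabet.

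**Theorem 6.** *The following hold for deterministic polynomial-time algorithms for* MBPSP *on $\mu$-BPs.*

(i) *Unless* NP $\subseteq$ TIME$(2^{\mathrm{polylog}\,N})$, *for every $a>1$, ratio $\log^an$ is impossible with size $2^{\log^an}$.*

(ii) *Unless* NP $\subseteq$ TIME$(2^{N^\beta})$ *for every $\beta>0$, there is a $c>0$ such that ratio $n^c$ is impossible with size $2^{n^c}$.*

**Proof.** Let $L$ be an integer with $\log N\le L\le N$. Put $B=64L^2$ and $W=2^L+2$. Take a LABEL-COVER instance with $\gamma=1/(9B^2)$ and labels of $b=\mathrm{poly}(L)$ bits. Choose a prime $r$ with $4bB\le r\le8bB$.

Regard each label $a$ as a polynomial of degree less than $b$ over $\mathbb F_r$. The symbols are now the triples $(u,s,t)$, with $u$ a vertex and $s,t\in\mathbb F_r$. The *graph* of $a$ at $u$ is $\{(u,s,a(s)):s\in\mathbb F_r\}$. Define $V$, $\omega$ and the chain as before, with $\mathbb F_r^2$ in place of $\Sigma$, and with
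$$T=4r^2,\qquad\Lambda=\lfloor r/(3L)\rfloor .$$

A *blocker* of an edge is a set of symbols at its endpoints that meets the union of the two graphs, for every pair of labels satisfying the edge. The sample is as follows, with weights given before normalization.

- Each $x\in V^\Lambda$, written in all $T$ blocks, is a negative example of weight $\omega^\Lambda(x)$.
- Each sequence of $T$ words whose entries together include a blocker is a positive example of weight 1.

We have $n\le N^{c_1}$, and the construction takes time $2^{L^{c_2}}$, for absolute constants $c_1,c_2$.

For a yes-instance, select the graphs of a satisfying labeling in all blocks. They meet every blocker and have measure $1/r$. The error is thus at most $\Lambda/r\le1/(3L)$.

For a no-instance, suppose that an ordered $H$ with at most $W$ nodes has error below $1/2$. Call a triple $(j,q,q')$ *thin* if the words that lead from $q$ to $q'$ in block $j$ have measure below $1/(2TW^2)$. The negative examples whose runs use a thin triple weigh at most $1/2$ in total. So some negative example is classified 0 by a run with no thin triple.

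Let $U_j$ be the set of words that make the $j$th step of this run, and let $X_j$ be the set of symbols that occur in none of them. Then
$$1/(2TW^2)\le\omega^\Lambda(U_j)\le e^{-\Lambda\omega(X_j)},$$
so $\omega(X_j)\le2L/\Lambda\le8L^2/r$ for large $N$. The set $X$ of symbols lying in at least half of the $X_j$ has measure at most $16L^2/r$. By Markov's inequality, at least half of the edges have at most $Br$ symbols of $X$ at their endpoints.

At each such endpoint, $X$ contains fewer than $2B$ graphs, because $2B$ graphs cover at least $2Br-2B^2b>Br$ symbols. If $X$ contained the graphs of a satisfying pair for every edge, a random choice among the contained graphs would satisfy a fraction at least $1/(8B^2)>\gamma$ of the edges. So some edge has no such pair. The symbols outside $X$ at its endpoints then form a blocker $C$, with $|C|\le2r^2=T/2$.

Each $v\in C$ lies outside more than $T/2$ of the sets $X_j$. We can therefore choose distinct blocks $j(v)$, and replace the word in block $j(v)$ by a word of $U_{j(v)}$ that contains $v$. This gives a positive example with the same run. So $H$ has error at least 1, a contradiction.

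Ratio $L$ with size $2^L$ would thus decide 3SAT in time $2^{O(L^{c_2})}$. Take $L=\lceil\log^{a+1}N\rceil$ for (i), and $L=\lceil N^{cc_1}\rceil$ with $c$ small for (ii). □

### 3.2. No better than a single leaf

In the instances above, the negative examples are light, so even a single leaf has small absolute error. For a more modest budget, we can make the gap extend from nearly 0 to nearly $1/2$.

The randomized Exponential Time Hypothesis (rETH) says that 3SAT has no bounded-error algorithm running in time $2^{o(N)}$. Manurangsi [15] gave a subexponential reduction from 3SAT with the following consequence. Under rETH, for some constant $c_0$ and $g=N^{1/(\log\log N)^{c_0}}$, no randomized polynomial-time algorithm, given an $N$-vertex graph and $k$, distinguishes between two cases:

- the graph has a $k$-clique;
- every set of $k$ vertices spans at most $\binom k2/g$ edges.

**Theorem 7.** *Assume* rETH. *There is a constant $c$ such that, with $s=n^{1/(\log\log n)^c}$, no randomized polynomial-time algorithm distinguishes between the following cases:*

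- $\varepsilon(P^*)\le1/s$;
- *every split pruning of size at most $s|P|$ has error greater than $1/2-1/s$.*

*This holds for $\mu$-BPs with $n^2$ equally weighted examples.*

**Proof.** We may assume that $k\ge2$ and that the graph has $M\ge\binom k2$ edges. Put
$$t=\lfloor g^{1/6}\rfloor,\qquad R=tM\big/\tbinom k2\le4tM/k^2,\qquad T=\lceil t^2R^2M\rceil,\qquad \alpha=R/T .$$
The chain has $T$ blocks. Each has one link per edge, followed by $M$ dummy links that are never lit. Thus $n=4MT$ is polynomial in $N$, and $n\ge t^4$.

Each class has probability $1/2$. To generate an example, form a set $Z$ by including each vertex independently with probability $1/(tk)$. In each block, draw one uniform edge, and light it if it meets $Z$. For a positive example, each block is also independently *forced* with probability $\alpha$. The edge of a forced block is lit whether or not it meets $Z$.

If there is a $k$-clique, select its edges in all blocks. A negative example is misclassified only if $Z$ meets the clique, which has probability at most $1/t$. A positive example is misclassified with probability at most $(1-t/T)^T\le1/t$.

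Now assume the second case, and fix a split pruning of size at most $tn$. Among the dummy spine nodes of block $j$, choose one with the fewest copies. The *state* after block $j$ is the copy visited, or the output if a leaf has already been reached. If there are $w_j$ such states, then
$$\sum_jw_j\le tn/M+2T=6tT .$$

For each block and each state before it, partition the edges into *cells*, according to the state reached when that edge is lit. In all there are at most $(6tT+1)M\le n^2$ cells. A cell is *missed* if none of its edges meets $Z$.

Let $L=\lceil3t\ln n\rceil$. A cell touching more than $Lk$ vertices is missed with probability at most $n^{-3}$. So, except with probability $1/n$, every missed cell touches at most $Lk$ vertices. By averaging over $k$-sets, every missed cell then has at most $L^2k^2/(2g)$ edges. Fix such a $Z$.

Modify the positive process by leaving a forced edge unlit whenever it lies in a missed cell of the current state. For large $N$, the probability that this ever happens is at most
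$$\sum_j\alpha\,w_j\,\frac{L^2k^2}{2gM}\le\frac{12\,t^2L^2}{g}\le\frac1t .$$

From a given state, let $F$ be the law of the next state in the negative process. In the modified process, that law is $(1-\alpha)F+\alpha G$, where every state in the support of $G$ has $F$-probability at least $1/M$. Its Kullback–Leibler divergence from $F$, in nats, is at most its $\chi^2$-divergence, and so at most $\alpha^2M$. By the chain rule, the divergence between the two sequences of states is at most $T\alpha^2M\le t^{-2}$. By Pinsker's inequality, their total variation distance is at most $1/t$.

The outputs on positive and on negative examples are therefore within total variation distance $1/n+2/t\le3/t$. Hence the error is at least $1/2-3/(2t)$.

Draw $n^2$ examples. There are $2^{O(tn\log n)}$ split prunings to consider, and $t\le n^{1/4}$. By Hoeffding's inequality, with probability $1-o(1)$, all their errors change by at most $1/(2t)$. The gap on the sample is thus $2/t$ against $1/2-2/t$. Taking $c=c_0+1$ gives $s<t/2$ for large $N$, which proves the theorem. □

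Two questions remain open. Theorem 1 reaches the optimal exponent only as $\rho\to1$, and we do not know whether every constant ratio is hard with size $m^{1-\delta}$. Our proofs also rely on the order of the tests in $P$, and do not cover methods that reorder them.
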